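\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}

\title{\LARGE\bf Sampling periods for storing many qubits with bounded couplings to a shared unknown environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper characterizes the largest sampling period at which quantum information can be stored at a given rate in $n\to\infty$ qubits that share an unknown quantum environment. Each qubit has a norm-bounded, time-varying coupling to the environment and may also undergo Markovian decoherence at an uncertain rate. The environment has any finite dimension and arbitrary internal dynamics. The qubits are not directly coupled, and the operations at the sampling instants are collective, instantaneous and exact. For controllers with private random bits, we prove that sharing the environment costs nothing. At every period, the optimal rate equals the quantum capacity of independent, identical copies of an unknown channel that one qubit can undergo in that period. We also prove that one fixed code, which the environment may know, achieves a single-letter rate with exponentially small error. For dephasing couplings this rate is optimal. With coupling bound $\omega$ and no Markovian decoherence, the optimal period at rate $R$ is then $\arccos(1-2p)/\omega$, where $p\le 1/2$ has binary entropy $1-R$.
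\end{abstract}

\section*{Nomenclature}
\noindent
\begin{tabular}{ll}
$n$, $q$ & number of sites and dimension of a site\\
$T$, $R$ & sampling period and storage rate (qubits per site)\\
$\|\cdot\|$, $\|\cdot\|_1$ & operator norm and trace norm\\
$S$, $h$ & von Neumann or Shannon entropy, and binary entropy ($\log=\log_2$)\\
$\Phi_K$ & maximally entangled state on $\mathbf C^K\otimes\mathbf C^K$\\
$I_x,I_y,I_z$ & Pauli matrices divided by two\\
$\cC(t)$ & channels that one site can undergo in time $t$\\
$Q$, $Q_{\rm det}$ & optimal rates with and without private randomness
\end{tabular}

\noindent A pure state and its projector are denoted by the same letter.

\section{INTRODUCTION}\label{Sec1}

Frequent measurement protects a quantum system against uncertainties, but it is expensive. Dong, Petersen and Rabitz \cite{DPR}, building on \cite{DP}, therefore asked how long the sampling period can be. They considered one qubit with bounded, time-varying uncertainties in its Hamiltonian and in its decoherence rate. For a closed qubit with transverse uncertainty at most $\epsilon$, their period is
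\begin{equation}\label{Tc}
T_c=\frac{\arccos(1-2p_0)}{\epsilon},
\end{equation}
where $p_0$ is the allowed probability of failure. They suggested quantum error correction as an application.

That application involves many qubits, and their uncertainties may come from one environment. Such an environment can acquire information from some qubits and use it to act on others, any number of times within a period. It can also make different errors interfere constructively. It is therefore not clear that an analysis of one qubit says anything sharp about a register.

Bounded coupling to an unknown environment is a standard model of non-Markovian noise. Terhal and Burkard \cite{TB} proved a threshold theorem for local environments. Aliferis, Gottesman and Preskill \cite{AGP} allowed a shared environment, and Aharonov, Kitaev and Preskill \cite{AKP} added pair couplings. These proofs bound sums of error amplitudes in norm. Applied directly to storage, they call for a code that corrects a fraction of order $\epsilon T$ of the qubits, although the error probability in (\ref{Tc}) is of order $(\epsilon T)^2$. The pessimism of adding amplitudes in phase is pointed out in \cite{AKP}. Random Pauli operations remove this interference and leave classically correlated Pauli errors \cite{LXC}, \cite{Kam}, but this alone does not determine the optimal rate.

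Exact capacity formulas are known under other assumptions. They cover channels whose memory fades \cite{KW}, independent copies of an unknown channel \cite{BBN}, and arbitrary products of channels from a given set \cite{ABBN}. Boche, Deppe, N\"otzel and Winter \cite{BDNW} allow a jammer to feed an entangled state into parallel uses of a channel. That jammer prepares its state once and does not react to the qubits. Ma, Tan and Wright \cite{MTW} showed that a random code approximately corrects the span of a prescribed set of orthogonal unitary errors, nearly up to the Hamming bound. Hamiltonian evolution is not confined to such a span.

This paper proves three results for a shared finite-dimensional environment with bounded couplings. Throughout, the sites are not directly coupled and the operations at the sampling instants are ideal.
\begin{enumerate}
\item For independently prepared sites, the worst-case expectation of a product of positive operators is exactly the product of the single-site worst cases (Theorem \ref{ThmProduct}).
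\item If the controller has private random bits, the optimal asymptotic rate at each period equals that for independent single-site noise (Theorem \ref{ThmCapacity}). Hence the optimal sampling periods also agree.
\item Without randomness, one public code achieves a single-letter rate, even when the environment is entangled with the stored information (Theorem \ref{ThmFixed}). This rate is optimal for dephasing. For general norm-bounded couplings without Markovian decoherence, it is within one qubit per site of the optimum in every site dimension.
\end{enumerate}

The duality argument for the first result adapts the proof of parallel repetition for quantum interactive proofs \cite{KiW}, \cite{Gut}. Multiplicative bounds of this type also serve as a hypothesis in the equipartition theorem of \cite{FFF}. The second result uses the postselection method of \cite{CKR}, \cite{FR}. The third uses empirical entropies in the manner of Hayashi \cite{Hay}, a fidelity-weighted de Finetti argument as in \cite{LW}, and a version of the theorem of \cite{MTW} for nonunitary errors. Its main new step uses continuity in time: an environment that knows the code cannot leave the space of correctable errors without crossing its boundary.

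Section \ref{Sec2} formulates the problem. Section \ref{Sec3} states the results and the resulting sampling periods. Section \ref{Sec4} contains the proofs, and Section \ref{Sec5} concludes.

\section{Control problem formulation}\label{Sec2}

The register has $n$ sites, each with state space $\mathbf C^q$. The environment $E$ has any finite dimension, which may depend on $n$. Between samples the joint state obeys
\begin{equation}\label{master}
\dot\rho=-i\Big[H_E(t)+\sum_{j=1}^n\big(H_0^{(j)}+H_j(t)\big),\rho\Big]+\sum_{j=1}^n\gamma_j(t)\sum_a\mathfrak D[L_a^{(j)}]\rho ,
\end{equation}
where $\mathfrak D[L]\rho=L\rho L^\dagger-\frac12(L^\dagger L\rho+\rho L^\dagger L)$. The single-site operators $H_0$ and $L_a$ are fixed and known. The Hamiltonian $H_E(t)$ acts on $E$ and is arbitrary. The rates satisfy $|\gamma_j(t)-\gamma_0|\le\gamma\le\gamma_0$, and we put $\Gamma=\gamma_0+\gamma$. The coupling $H_j(t)$ acts on site $j$ and $E$, and lies in a set $\cH(E)$ of the following kind. All coefficients are piecewise continuous.

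\begin{definition}\label{DefClass}
An uncertainty class assigns to each finite-dimensional space $E$ a set $\cH(E)$ of Hermitian operators on $\mathbf C^q\otimes E$ such that:
\begin{enumerate}
\item[(i)] $0\in\cH(E)$, and the norms of its members are bounded independently of $E$;
\item[(ii)] if $H\in\cH(E)$ and $U:E\to E'$ is unitary, then $UHU^\dagger\in\cH(E')$;
\item[(iii)] if $H\in\cH(E)$ and $H'\in\cH(E')$, then $H\oplus H'\in\cH(E\oplus E')$.
\end{enumerate}
\end{definition}

The first example, with $q=2$ and $H_0=I_z$, is
\begin{equation}\label{classA}
H=I_z\otimes\hat\omega+I_x\otimes\hat\epsilon_x+I_y\otimes\hat\epsilon_y,\qquad \|\hat\omega\|\le\omega,\quad\|\hat\epsilon_x+i\hat\epsilon_y\|\le\epsilon ,
\end{equation}
with Hermitian operators $\hat\omega,\hat\epsilon_x,\hat\epsilon_y$ on $E$. For $\dim E=1$ this is the class of \cite{DPR}. The second example, for any $q$, is
\begin{equation}\label{classB}
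\|H\|\le\epsilon/2 .
\end{equation}
The four cases of \cite{DPR} correspond to the following operators $L_a$:

A) no Markovian decoherence (no $L_a$, and we set $\Gamma=0$);

B) amplitude damping, $\sigma_-$;

C) phase damping, $\sigma_z$;

D) depolarizing decoherence, $\sigma_x,\sigma_y,\sigma_z$.

An \emph{uncertainty} is a choice of $E$, of its initial state, and of the functions $H_E,H_j,\gamma_j$.

\begin{definition}
The set $\cC(t)$ is the closed convex hull of the channels on $\mathbf C^q$ obtained by solving (\ref{master}) with $n=1$ up to time $t$, starting from a product with a state of $E$, and discarding $E$.
\end{definition}

A \emph{controller} consists of encoding channels $\mathcal E_z$ from $\mathbf C^K$ to the register, recovery channels $\mathcal R_z$ back to $\mathbf C^K$, and a distribution for the classical label $z$. At each sampling instant it applies $\mathcal R_z$, draws a new label, and encodes again. These operations are exact and take no time. Between samples the controller holds no quantum system outside the register. The uncertainty may depend on the design of the controller but not on the label drawn. The controller is \emph{deterministic} if there is only one label.

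\begin{definition}
Let the stored system start in the state $\Phi_K$ with a reference, and let $\varrho$ be the recovered state after one period, averaged over $z$. The probability of failure is $1-\tr(\varrho\Phi_K)$, and the sliding mode domain is $\{\varrho:\tr(\varrho\Phi_K)\ge1-p_0\}$. A rate $R$ is sustainable at period $T$ if, for every $p_0>0$ and all large $n$, some controller with $K\ge2^{nR}$ keeps $\varrho$ in this domain for every uncertainty.
\end{definition}

Let $Q(T)$ be the supremum of the sustainable rates, and let $Q_{\rm det}(T)$ be the same supremum for deterministic controllers. The optimal sampling period is
$$T^*(R)=\sup\{T:Q(T)>R\}.$$

\begin{remark}
Suppose that the probability of failure is at most $p$ for every uncertainty. After one period, the state including $E$ is within $2\sqrt p$ in trace norm of a product of $\Phi_K$ with a state of $E$. By the triangle inequality, the probability of failure after $N$ periods is at most $N\sqrt p$, even if $E$ is never reset. The controllers below have $p\le e^{-cn}$ and so work for exponentially many periods.
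\end{remark}

\section{Main Methods and Results}\label{Sec3}

The three theorems hold for every class in Definition \ref{DefClass} and every choice of $H_0$ and $L_a$.

\subsection{A product bound}

Let $\varphi$ be a pure state of a finite-dimensional reference and one site. For a Hermitian operator $Y$ on this pair, put
$$s_t(Y,\varphi)=\max_{\cN\in\cC(t)}\tr\big[Y(\id\otimes\cN)(\varphi)\big].$$

\begin{theorem}\label{ThmProduct}
Let $J$ be a set of sites. Suppose that each $j\in J$ starts in a pure state $\varphi_j$ with its own reference, on which nothing acts. The remaining sites and $E$ may start in any joint state. Let $\xi_t$ be the state at time $t$ of the sites in $J$ and their references. Then, for every uncertainty and all $Y_j\ge0$,
\begin{equation}\label{product}
\tr\Big[\xi_t\bigotimes_{j\in J}Y_j\Big]\le\prod_{j\in J}s_t(Y_j,\varphi_j).
\end{equation}
The right side is the supremum of the left side over the uncertainties.
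\end{theorem}

\begin{remark}
The errors need not be stochastically dominated by independent ones. In Case A, take class (\ref{classA}) with $\epsilon=0$ and $\hat\omega_j=\omega(|j\rangle\langle0|+|0\rangle\langle j|)$, and start $E$ in $|0\rangle$. In the frame rotating with $H_0$, the state $\Phi_2^{\otimes n}$ has exactly one phase error at time $\pi/(\omega\sqrt n)$, with certainty. With independent environments, the probability of no error at that time is at least $e^{-\pi^2/4}-o(1)$. A similar effect occurs in interactive protocols \cite{MW}.
\end{remark}

\subsection{The optimal rate with private randomness}

Let $I_c(\rho,\cN)=S(\cN(\rho))-S((\id\otimes\cN)(\varphi))$ be the coherent information, where $\varphi$ purifies $\rho$. If all sites independently undergo the same unknown channel from a compact set $\cC$, the quantum capacity is \cite{BBN}
\begin{equation}\label{Qind}
Q_{\rm ind}(\cC)=\lim_{k\to\infty}\frac1k\max_\rho\min_{\cN\in\cC}I_c(\rho,\cN^{\otimes k}).
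\end{equation}

\begin{theorem}\label{ThmCapacity}
For every $T>0$,
$$Q(T)=Q_{\rm ind}(\cC(T)).$$
For $0<R<Q(T)$, a controller with private randomness has probability of failure at most $e^{-cn}$ for some $c>0$ and all large $n$.
\end{theorem}

Thus $T^*(R)$ is determined by the worst-case evolution of a single site. The limit in (\ref{Qind}) is the regularization that is already present for memoryless channels.

\subsection{A fixed public code}

For a state $\sigma$ of a reference $A=\mathbf C^q$ and a site $B$, put
$$f(\sigma)=\min\{S(\sigma_A),S(\sigma_B)\}-S(\sigma),$$
and define
$$R_1(T)=\sup_\varphi\ \inf_{0\le t\le T}\ \min_{\cN\in\cC(t)}f\big((\id\otimes\cN)(\varphi)\big),$$
where $\varphi$ ranges over pure states. For $\varphi=\Phi_q$, the quantity being minimized is $I_c(I/q,\cN)$.

\begin{theorem}\label{ThmFixed}
Let $0<R<R_1(T)$ and $K=\lceil2^{nR}\rceil$. There is $c>0$ such that, for all large $n$, there are an isometry $V:\mathbf C^K\to(\mathbf C^q)^{\otimes n}$ and a recovery channel $\mathcal R$ with the following property. For every evolution $\Psi_T$ of the register and $E$ generated by (\ref{master}), there is a channel $\mathcal M$ on $E$ such that
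\begin{equation}\label{strong}
\big\|(\mathcal R\otimes\id_E)\Psi_T(V\varrho V^\dagger)-(\id\otimes\mathcal M)(\varrho)\big\|_1\le e^{-cn}
\end{equation}
for every joint state $\varrho$ of $\mathbf C^K$, $E$ and any further reference. In particular, $Q_{\rm det}(T)\ge R_1(T)$.
\end{theorem}

The uncertainty is chosen after $V$ and $\mathcal R$, so nothing is hidden from the environment.

\subsection{Explicit sampling periods}

\begin{corollary}\label{CorDephasing}
For class (\ref{classA}) with $\epsilon=0$ and $\omega>0$, in Case A or C,
$$Q_{\rm det}(T)=Q(T)=1-h\Big(\frac{1-e^{-2\Gamma T}\cos\omega T}{2}\Big)\qquad(\omega T\le\pi/2),$$
and both rates vanish for larger $T$. In Case A, for $0\le R<1$,
\begin{equation}\label{Tstar}
T^*(R)=\frac{\arccos(1-2p_R)}{\omega},\qquad h(p_R)=1-R,\quad p_R\le\tfrac12 .
\end{equation}
\end{corollary}

Formula (\ref{Tstar}) has the form of (\ref{Tc}). The allowed probability of failure is replaced by the largest error probability that a code of rate $R$ tolerates for independent phase flips.

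\begin{corollary}\label{CorNorm}
For class (\ref{classB}) in Case A, let $\epsilon T\le\pi/2$ and $p=\sin^2(\epsilon T/2)$. Then $Q(T)$ equals the quantum capacity of the depolarizing channel with entanglement fidelity $1-p$, and
$$\log q-h(p)-p\log(q^2-1)\le Q_{\rm det}(T)\le Q(T)\le\cos(\epsilon T)\log q .$$
The two outer expressions differ by at most $1$. Both rates vanish for larger $T$.
\end{corollary}

\begin{corollary}\label{CorAll}
For class (\ref{classA}), let $\kappa=0,\Gamma,\Gamma,3\Gamma$ in Cases A, B, C, D, respectively. If $p=\big((\epsilon+\omega)T/2+\sqrt{\kappa T}\big)^2$ is at most $3/4$, then $Q_{\rm det}(T)\ge1-h(p)-p\log3$.
\end{corollary}

Table I collects the rates achieved by a fixed code, in the ranges of $T$ stated above.

\begin{table}[!htbp]
\centering
\caption{Rates achieved by a fixed code at period $T$}
\begin{tabular}{|c|c|c|c|}
\hline
uncertainty & $p$ & rate & status\\
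\hline
(\ref{classA}), $\epsilon=0$, Cases A, C & $(1-e^{-2\Gamma T}\cos\omega T)/2$ & $1-h(p)$ & optimal\\
\hline
(\ref{classB}), Case A & $\sin^2(\epsilon T/2)$ & $\log q-h(p)-p\log(q^2-1)$ & within $1$ of optimal\\
\hline
(\ref{classA}), Cases A--D & $((\epsilon+\omega)T/2+\sqrt{\kappa T})^2$ & $1-h(p)-p\log3$ & lower bound\\
\hline
\end{tabular}
\end{table}

\subsection{Illustrative examples}

\begin{example}[Dephasing couplings]
In (\ref{Tstar}), rate $1/2$ gives $p_R\approx0.110$ and $T^*\approx0.676/\omega$. Positive rates are sustainable exactly when $T<\pi/(2\omega)$. This includes error probabilities between $1/4$ and $1/2$. By the Plotkin bound, no binary code of positive rate corrects every pattern of that fraction of flips.
\end{example}

\begin{example}[General couplings of qubits]
For $q=2$, the lower bound in Corollary \ref{CorNorm} is positive at $\epsilon T=0.9$. The depolarizing capacity vanishes for $p\ge1/4$ \cite{Bruss}. Hence
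$$0.9/\epsilon\le T^*(0)\le\pi/(3\epsilon),$$
and a fixed code has positive rate at the lower value. For small $\epsilon T$, the redundancy $1-R$ of the fixed code is $O\big((\epsilon T)^2\log(1/\epsilon T)\big)$.
\end{example}

\section{Proof of the Main Results}\label{Sec4}

We work in the interaction picture of $H_E(t)$. By (ii) this preserves the uncertainty class, so we may assume $H_E=0$. The generator $\cL_t$ of (\ref{master}) then satisfies
\begin{equation}\label{gen}
\|\cL_t(x)\|_1\le Cn\|x\|_1 ,
\end{equation}
also in the presence of a reference, with $C$ independent of $n$ and $E$. We will also use
\begin{equation}\label{expo}
\tr(\sigma e^{\lambda M})\le\exp\big(\lambda\tr(\sigma M)+\lambda^2\big)
\end{equation}
for states $\sigma$, Hermitian $M$ with $\|M\|\le1$, and $|\lambda|\le1$. This follows from $e^u\le1+u+u^2$ for $|u|\le1$.

\subsection{Proof of Theorem \ref{ThmProduct}}

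\begin{IEEEproof}
\emph{Step 1: discretization.} Let $\Delta=t/m$. In round $k=1,\dots,m$, visit the sites in turn. At site $j$, apply $e^{-i\Delta H_j(k\Delta)}$, followed by the single-site channel generated in time $\Delta$ by $H_0$ and the dissipator with rate $\gamma_j(k\Delta)$. By the Lie--Trotter formula, this process converges to the solution of (\ref{master}) as $m\to\infty$.

Fix $j\in J$ and omit this index. A \emph{discrete process} for this site uses the same $m$ single-site channels, but with any environment $E'$, any initial state of $E'$, and any $m$ couplings from $\cH(E')$. Let $s^{(m)}$ be the supremum of the final expectation of $Y$ over these processes. Each is within $O(m\Delta^2)$ in trace norm of a solution of (\ref{master}) with $n=1$ and piecewise constant coefficients. By (i), the constant does not depend on $E'$. Hence
\begin{equation}\label{limsup}
\limsup_{m\to\infty}s^{(m)}\le s_t(Y,\varphi).
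\end{equation}

\emph{Step 2: a convex description.} Let $Z_0$ be the space of the reference and the site. Dilate the $k$th single-site channel to an isometry $V_k:Z_{k-1}\to Z_k=Z_{k-1}\otimes F_k$, where nothing acts on $F_k$ afterwards. A \emph{move} in round $k$ is an isometry
$$U=(V_k\otimes I_{E'})e^{-i\Delta H},\qquad H\in\cH(E'),$$
for any $E'$. Let $\mathcal G_k$ be the closure of the set of pairs $(\tr_{E'}\chi,\ \tr_{E'}U\chi U^\dagger)$, where $U$ is such a move and $\chi$ is any state on $Z_{k-1}\otimes E'$. This set is compact. It is convex by (iii), since one can take direct sums of the couplings and weighted direct sums of the states.

Put $Y_m=Y\otimes I$ on $Z_m$. We claim that
\begin{equation}\label{chain}
\sigma_0=\varphi\ \text{ and }\ (\sigma_{k-1},\sigma_k)\in\mathcal G_k\text{ for all }k\quad\Longrightarrow\quad\tr(Y_m\sigma_m)\le s^{(m)} .
\end{equation}
Approximate the $k$th pair to accuracy $\theta$ using a state $\chi_k$ and a move $U_k$. Since $H\otimes I$ is a direct sum of copies of $H$, we may enlarge the environments so that all $\chi_k$ are pure and all rounds use the same $E'$.

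The vectors $U_k\chi_k$ and $\chi_{k+1}$ have marginals on $Z_k$ within $2\theta$ of each other. By Uhlmann's theorem, a unitary on $E'$ takes the first to within $o(1)$ of the second as $\theta\to0$. Similarly, $\chi_1$ is within $o(1)$ of a product of $\varphi$ and a vector in $E'$. Commute these unitaries to the end of the process. This conjugates the later couplings, as (ii) permits. We obtain a discrete process whose final marginal on $Z_m$ is within $o(1)$ of $\sigma_m$. This proves (\ref{chain}).

\emph{Step 3: duality.} For Hermitian operators $Y_0,\dots,Y_{m-1}$ on $Z_0,\dots,Z_{m-1}$ and pairs $(\sigma_k^-,\sigma_k^+)\in\mathcal G_k$, consider
$$\tr(Y_0\varphi)+\sum_{k=1}^m\big[\tr(Y_k\sigma_k^+)-\tr(Y_{k-1}\sigma_k^-)\big].$$
Its infimum over $Y_0,\dots,Y_{m-1}$ is $-\infty$ unless $\sigma_1^-=\varphi$ and $\sigma_{k+1}^-=\sigma_k^+$ for all $k<m$. In that case it equals $\tr(Y_m\sigma_m^+)$, which is at most $s^{(m)}$.

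The expression is affine in each group of variables, and the pairs range over a compact convex set. By the minimax theorem \cite{Sion}, for each $\theta>0$ there are $Y_0,\dots,Y_{m-1}$ with
$$\tr(Y_0\varphi)+\sum_kc_k\le s^{(m)}+\theta,\qquad c_k=\max_{\mathcal G_k}\big[\tr(Y_k\sigma^+)-\tr(Y_{k-1}\sigma^-)\big].$$
Replace $Y_k$ by $Y_k+\sum_{l>k}c_lI$. Since the state $\chi$ in the definition of $\mathcal G_k$ is arbitrary, we now have
\begin{equation}\label{cert}
\tr(Y_0\varphi)\le s^{(m)}+\theta,\qquad U^\dagger(Y_k\otimes I_{E'})U\le Y_{k-1}\otimes I_{E'}
\end{equation}
for every move $U$ in round $k$. Backward induction from $Y_m\ge0$ gives $Y_k\ge0$ for all $k$.

\emph{Step 4: all sites.} Construct operators $Y_{j,k}$ in this way for each $j\in J$. In the dilated $n$-site process, follow the expectation of $\bigotimes_{j\in J}Y_{j,k_j}$, where $k_j$ is the number of moves that site $j$ has completed.

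A move at a site outside $J$ does not change this expectation. Consider a move at $j\in J$. The other factors are positive and act on spaces that the move does not touch. Tensoring (\ref{cert}) with them shows that the expectation does not increase. Its final value is therefore at most $\prod_j(s_j^{(m)}+\theta)$. Let $\theta\to0$ and then $m\to\infty$, and use (\ref{limsup}). This proves (\ref{product}).

Independent environments are allowed by (ii) and (iii), with $E=\bigotimes_jE_j$. They approach the right side of (\ref{product}).
\end{IEEEproof}

\subsection{Proof of Theorem \ref{ThmCapacity}}

We use three published results.

\begin{enumerate}
\item[(F1)] For a compact convex set $\cC$, the optimal rate of randomized codes that must work for all products $\cN_1\otimes\dots\otimes\cN_n$ with $\cN_j\in\cC$ is $Q_{\rm ind}(\cC)$ \cite{ABBN}.
\item[(F2)] Let $\mathcal O$ be a set of channels with $\inf_{\cN\in\mathcal O}I_c(\rho,\cN^{\otimes k})>kR'>0$ for some $k$ and $\rho$. For some $c>0$ and all large $l$, there is a code of length $l$ and dimension at least $2^{lR'}$ whose entanglement fidelity is at least $1-e^{-cl}$ for every $\cN^{\otimes l}$ with $\cN\in\mathcal O$ \cite{BBN}, \cite{ABBN}.
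\item[(F3)] There is a probability measure $\nu$ on the channels on $\mathbf C^q$ such that $\poly(n)\int\cN^{\otimes n}d\nu(\cN)-\bar\Lambda$ is completely positive for every permutation-covariant channel $\bar\Lambda$ on $n$ sites. The polynomial depends only on $q$. This is the de Finetti reduction with a fixed marginal \cite{FR}, applied to Choi states.
\end{enumerate}

\begin{IEEEproof}
Every product of channels from $\cC(T)$ is a limit of mixtures of evolutions with independent environments. The probability of failure is affine in the channel. Thus (F1) gives $Q(T)\le Q_{\rm ind}(\cC(T))$.

Now let $0<R<R'<Q_{\rm ind}(\cC(T))$. By (\ref{Qind}) and continuity at fixed $k$ and $\rho$, the hypothesis of (F2) holds on an open neighborhood $\mathcal O$ of $\cC(T)$ in the set of channels. The controller encodes into $l=\lceil nR/R'\rceil$ sites with the code of (F2) and leaves the other $n-l$ sites maximally mixed. It then applies a private uniformly random permutation to all $n$ sites. At the next sample it undoes the permutation and decodes.

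For the analysis, purify each of the $n-l$ spare sites to $\Phi_q$. Write $\sigma_\cN=(\id\otimes\cN)(\Phi_q)$ and $s(M)=s_T(M,\Phi_q)$. The complement of $\mathcal O$ is compact and disjoint from the compact convex set $\cC(T)$. By separation and compactness, there are $\beta\in(0,1]$ and Hermitian $M_1,\dots,M_r$ of norm at most one such that each $\cN\notin\mathcal O$ satisfies
$$\tr(M_a\sigma_\cN)\ge s(M_a)+2\beta\quad\text{for some }a .$$

Consider the following test at time $T$, which the controller need not perform. Form $r$ groups of $u=\lfloor(n-l)/r\rfloor$ spare pairs, and measure $M_a$ on each pair in group $a$. Accept if the mean in group $a$ is at most $s(M_a)+\beta$ for every $a$.

For each fixed permutation, apply Theorem \ref{ThmProduct} to group $a$ with $Y_j=e^{\beta M_a/2}$. Markov's inequality and (\ref{expo}) give, for every uncertainty,
$$\Pr(\text{reject})\le re^{-u\beta^2/4}.$$

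The register channel averaged over the permutation is permutation covariant. The probability that the test accepts and the recovery fails is a linear functional of this channel, and it is nonnegative on completely positive maps. By (F3),
$$\Pr(\text{accept and fail})\le\poly(n)\sup_\cN\ \Pr\nolimits_{\cN^{\otimes n}}(\text{accept and fail}).$$
For $\cN\in\mathcal O$, failure has probability at most $e^{-cl}$. For $\cN\notin\mathcal O$, the outcomes are independent, and (\ref{expo}) with $\lambda=-\beta/2$ bounds the probability of acceptance by $e^{-u\beta^2/4}$. Both $l$ and $u$ grow linearly in $n$, so the total probability of failure is exponentially small.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{ThmFixed}}

We first prove two lemmas. Lemma \ref{LemProj} constructs a space of errors that contains the evolution of $\varphi^{\otimes n}$ up to an exponentially small remainder. Lemma \ref{LemIso} gives a code for this space.

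We recall some facts about Schur--Weyl duality (see \cite{Hay}, \cite{CM}). The space $(\mathbf C^D)^{\otimes n}$ is a direct sum of blocks $\mathcal U_\lambda\otimes\mathcal V_\lambda$, indexed by Young diagrams with $n$ boxes and at most $D$ rows. Here $\mathcal U_\lambda$ and $\mathcal V_\lambda$ are irreducible representations of the unitary group and the permutation group. For fixed $D$, the number of blocks and $\dim\mathcal U_\lambda$ are at most $\poly(n)$. The projector $P_\lambda$ onto a block satisfies
\begin{gather}
2^{nS(\lambda/n)}/\poly(n)\le\tr P_\lambda\le\poly(n)2^{nS(\lambda/n)},\label{dims}\\
\tr(P_\lambda\sigma^{\otimes n})\le\poly(n)\exp\big(-\tfrac n2\|\lambda/n-\operatorname{spec}\sigma\|_1^2\big),\label{spec}
\end{gather}
where $\operatorname{spec}\sigma$ lists the eigenvalues in decreasing order.

On $(AB)^n$, let $P_\lambda^{AB}$, $P_\mu^A$ and $P_\nu^B$ be these projectors for permutations of the pairs, of the references alone, and of the sites alone. The last two are invariant under permutations of the pairs, so all three families commute. Define $\Pi_r$ as the sum of $P_\lambda^{AB}P_\mu^AP_\nu^B$ over all triples with
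$$\min\{S(\mu/n),S(\nu/n)\}-S(\lambda/n)\ge r .$$

\begin{lemma}\label{LemProj}
Fix $q$ and $\delta>0$. There is $c>0$ such that the following hold for all large $n$ and all $r$.
\begin{enumerate}
\item[(a)] Both $\|\tr_{A^n}\Pi_r\|$ and $\|\tr_{B^n}\Pi_r\|$ are at most $\poly(n)2^{-nr}$.
\item[(b)] If $O$ acts on one site, then $O\Pi_r=\Pi_{r-\delta}O\Pi_r$.
\item[(c)] Let $\mathcal S$ be any compact convex set of states on $AB$ on which $f\ge r+\delta$. Let $\xi$ be a state with $\tr(\xi Y^{\otimes n})\le(\max_{\tau\in\mathcal S}\tr Y\tau)^n$ for all $Y\ge0$. Then $\tr[\xi(I-\Pi_r)]\le e^{-cn}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) The operator $\tr_{A^n}P_\lambda^{AB}$ commutes with permutations of $B^n$ and with all $U^{\otimes n}$. It is therefore a scalar on each block of $B^n$. Taking traces and using (\ref{dims}),
$$\|\tr_{A^n}(P_\lambda^{AB}P_\nu^B)\|\le\frac{\tr P_\lambda^{AB}}{\tr_{B^n}P_\nu^B}\le\poly(n)2^{n(S(\lambda/n)-S(\nu/n))}.$$
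Each of the polynomially many terms of $\Pi_r$ is bounded above by such a product with $S(\nu/n)-S(\lambda/n)\ge r$. The other partial trace is treated in the same way.

(b) In each of the three actions, $O$ commutes with the permutations that fix its site. If $P_{\lambda'}OP_\lambda\ne0$, the restrictions of $\mathcal V_\lambda$ and $\mathcal V_{\lambda'}$ to this subgroup have a common irreducible component. By the branching rule, the two diagrams differ by moving at most one box. Each of the three entropies therefore changes by $o(1)$, uniformly in the diagrams.

(c) Averaging $\xi$ over permutations of the pairs changes neither the hypothesis nor the conclusion. The averaged state has a purification $\psi$ in the symmetric subspace of $(AB\otimes\mathbf C^{q^2})^{\otimes n}$. The projector onto that subspace is $N_n\int|v\rangle\langle v|^{\otimes n}dv$, where $N_n\le\poly(n)$ and $dv$ is the uniform probability measure on unit vectors. Thus
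\begin{equation}\label{integral}
\|(I-\Pi_r)\psi\|\le N_n\int|\langle v^{\otimes n}|\psi\rangle|\ \|(I-\Pi_r)v^{\otimes n}\|\,dv .
\end{equation}
Choose $\eta\in(0,1]$ such that $f$ changes by at most $\delta/2$ between states whose difference has trace norm at most $\eta$. Let $\sigma$ be the marginal of $v$ on $AB$.

Suppose that $\sigma$ is within $\eta$ of $\mathcal S$. Then $f(\sigma)\ge r+\delta/2$. An outcome outside $\Pi_r$ requires one of the three empirical entropies to differ from the corresponding entropy of $\sigma$ by more than $\delta/4$. By (\ref{spec}) and uniform continuity of entropy, the second factor in (\ref{integral}) is exponentially small.

Otherwise, separation gives a Hermitian $M$ with $\|M\|\le1$ and $\tr M\sigma\ge\max_{\tau\in\mathcal S}\tr M\tau+\eta$. Put $Y=e^{\eta M/4}$. The Cauchy--Schwarz inequality, the hypothesis and (\ref{expo}) give
$$|\langle v^{\otimes n}|\psi\rangle|^2\le\tr(\xi Y^{\otimes n})\,(\tr\sigma Y^{-1})^n\le e^{-n\eta^2/8}.$$
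In both cases the integrand is exponentially small, with constants depending only on $q$ and $\delta$.
\end{IEEEproof}

\begin{lemma}\label{LemIso}
Let $\Pi$ be a projector on a finite-dimensional space $X\otimes B$, with $\|\tr_X\Pi\|\le\alpha$ and $\|\tr_B\Pi\|\le\alpha$ for some $\alpha\le1$. Put $\ell=2+2\ln\big(2(\dim X)^2\dim B\big)$. There is an unnormalized vector $g\in X$ such that $G=\langle g|\otimes I_B$ satisfies
$$\|\Pi G^\dagger G\Pi-\Pi\|\le6\ell\sqrt\alpha .$$
\end{lemma}

\begin{IEEEproof}
Let $X'$ be a copy of $X$. We first show that, on $X\otimes X'\otimes B$,
\begin{equation}\label{mono}
\|\Pi_{XB}\Pi_{X'B}\|\le\alpha .
\end{equation}
Let $\psi_e$ be an orthonormal basis of the range of $\Pi$, with coordinates $\psi_e(x,b)$. Unit vectors in the two ranges have the forms $\sum a(e,y)\psi_e\otimes|y\rangle_{X'}$ and $\sum a'(e',x)|x\rangle_X\otimes\psi_{e'}$, where $a$ and $a'$ have Euclidean norm one. Their inner product is
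$$\sum_{e,e',b}\Big(\sum_x\overline{a'(e',x)}\psi_e(x,b)\Big)\Big(\sum_ya(e,y)\overline{\psi_{e'}(y,b)}\Big).$$
The squared moduli of the first factors sum to $\sum_{e'}\langle a'(e',\cdot)|\tr_B\Pi|a'(e',\cdot)\rangle\le\alpha$. The same bound holds for the second factors. The Cauchy--Schwarz inequality gives (\ref{mono}).

For independent uniform signs $g_x$ and fixed $d_1\times d_2$ matrices $C_x$, integrating the tail bound of \cite[Theorem 4.1.1]{Tropp} gives
\begin{equation}\label{khin}
\mathbf E\Big\|\sum_xg_xC_x\Big\|^2\le\big(2+2\ln(d_1+d_2)\big)\max\Big\{\Big\|\sum_xC_x^\dagger C_x\Big\|,\Big\|\sum_xC_xC_x^\dagger\Big\|\Big\}.
\end{equation}
In each use below, the prefactor is at most $\ell$.

Take $g=\sum_xg_x|x\rangle$ and put $A_x=(\langle x|\otimes I)\Pi$. Then $\sum A_x^\dagger A_x=\Pi$ and $\sum A_xA_x^\dagger=\tr_X\Pi\le\alpha I$. For a uniformly random subset $J$ of the indices,
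\begin{equation}\label{decouple}
\Pi G^\dagger G\Pi-\Pi=\sum_{x\ne y}g_xg_yA_x^\dagger A_y=4\,\mathbf E_JZ_J,
\end{equation}
where $Z_J=\sum_{x\in J}g_xA_x^\dagger G'$ and $G'=\sum_{y\notin J}g_yA_y$. Fix $J$. Applying (\ref{khin}) to the signs in $J$ gives
$$\mathbf E\|Z_J\|^2\le\ell\,\mathbf E\big[\alpha\|G'\|^2+\|(I_X\otimes G'^\dagger)\Pi\|^2\big].$$
A second application gives $\mathbf E\|G'\|^2\le\ell$. For the last term, take $C_y=(I_X\otimes A_y^\dagger)\Pi$, which maps $X\otimes B$ to $X\otimes X'\otimes B$. Then
$$\sum_{y\notin J}C_y^\dagger C_y\le\alpha\Pi,\qquad\sum_{y\notin J}C_yC_y^\dagger\le\Pi_{X'B}\Pi_{XB}\Pi_{X'B}\le\alpha^2I ,$$
where we used (\ref{mono}). So that term has expectation at most $\ell\alpha$, and $\mathbf E\|Z_J\|^2\le2\ell^2\alpha$. By (\ref{decouple}), the expected value of $\|\Pi G^\dagger G\Pi-\Pi\|$ is at most $4\sqrt2\,\ell\sqrt\alpha$. Some choice of signs does at least as well.
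\end{IEEEproof}

We can now prove Theorem \ref{ThmFixed}.

\begin{IEEEproof}
Choose $\varphi$ and $\delta>0$ such that $f((\id\otimes\cN)(\varphi))\ge R+4\delta$ for all $t\le T$ and $\cN\in\cC(t)$. Put
$$\Pi^-=\Pi_{R+3\delta}\ \le\ \Pi=\Pi_{R+2\delta}\ \le\ \Pi^+=\Pi_{R+\delta},$$
each extended by the identity on other systems. We write $\approx$ for equality up to an error exponentially small in $n$, uniformly in $t\le T$, the uncertainty and $\varrho$. The error is measured in operator norm for linear maps between Hilbert spaces and in trace norm for states.

\emph{Step 1: the code.} Apply Lemma \ref{LemIso} to $\Pi^+$, with $X=\mathbf C^K\otimes A^n$ and with $B^n$ in place of $B$. By Lemma \ref{LemProj}(a), we may take $\alpha=\poly(n)2^{-n\delta}$, and $\ell=O(n)$. Hence $\|G\Pi^+\|^2\le2$ for large $n$. The polar decomposition gives a partial isometry $W:X\otimes B^n\to B^n$ with
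$$W^\dagger W=\Pi^+,\qquad W\approx G\Pi^+ .$$
Lemma \ref{LemProj}(c) with $\mathcal S=\{\varphi\}$ gives $\Pi\varphi^{\otimes n}\approx\varphi^{\otimes n}$. Define
$$V|k\rangle=W\Big(|k\rangle\otimes\frac{\Pi\varphi^{\otimes n}}{\|\Pi\varphi^{\otimes n}\|}\Big),\qquad
\mathcal R(x)=\tr_{A^nB^n}(W^\dagger xW)+\tr[(I-WW^\dagger)x]\,|1\rangle\langle1| .$$
Then $V$ is an isometry and $\mathcal R$ is a channel. Neither depends on the uncertainty.

\emph{Step 2: a comparison process.} Fix the uncertainty and $\varrho$, and let
$$\xi_t=\Psi_t(\varrho\otimes\varphi^{\otimes n}).$$
Here $\Psi_t$ acts on $B^n$ and $E$ only. Thus the stored system is set aside and the environment interacts with $\varphi^{\otimes n}$. By Theorem \ref{ThmProduct}, the marginal of $\xi_t$ on $(AB)^n$ satisfies the hypothesis of Lemma \ref{LemProj}(c) with $\mathcal S=\{(\id\otimes\cN)(\varphi):\cN\in\cC(t)\}$. For any projector $P$ we have $\|\xi-P\xi P\|_1\le2\sqrt{\tr[\xi(I-P)]}$. Therefore
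\begin{equation}\label{inside}
\xi_t\approx\Pi^-\xi_t\Pi^-,\qquad\xi_t\approx\Pi\xi_t\Pi .
\end{equation}

\emph{Step 3: transfer to the code.} We cannot apply $G$ directly to (\ref{inside}), since $G$ has exponentially large norm outside $\Pi^+$. We show instead that
$$\zeta_t=G\Pi\xi_t\Pi G^\dagger$$
nearly solves (\ref{master}). The map $G$ acts only on $X$, so conjugation by $G$ commutes with $\cL_t$. Hence
$$\dot\zeta_t-\cL_t(\zeta_t)=G\,r_t(\xi_t)\,G^\dagger,\qquad r_t(x)=\Pi\cL_t(x)\Pi-\cL_t(\Pi x\Pi).$$

Say that $x$ is supported in $P$ if $x=PxP$. Each term of $\cL_t$ multiplies its argument on either side by an operator on one site and $E$. By Lemma \ref{LemProj}(b), $\cL_t$ takes operators supported in $\Pi^-$ to operators supported in $\Pi$. It also takes operators supported in $\Pi$ to operators supported in $\Pi^+$.

It follows that $r_t$ vanishes on operators supported in $\Pi^-$, and that $r_t(x)$ is supported in $\Pi^+$ for every $x$. Using (\ref{gen}),
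$$\|G\,r_t(\xi_t)\,G^\dagger\|_1\le2\|r_t(\xi_t-\Pi^-\xi_t\Pi^-)\|_1\le4Cn\|\xi_t-\Pi^-\xi_t\Pi^-\|_1 .$$
This is exponentially small by (\ref{inside}). The propagators of (\ref{master}) do not increase the trace norm. Variation of constants therefore gives $\zeta_T\approx\Psi_T(\zeta_0)$.

\emph{Step 4: recovery.} By Step 1, $\zeta_0\approx V\varrho V^\dagger$ and $\zeta_T\approx W\Pi\xi_T\Pi W^\dagger$. Thus
$$(\mathcal R\otimes\id_E)\Psi_T(V\varrho V^\dagger)\approx\tr_{A^nB^n}(\Pi\xi_T\Pi)\approx\tr_{A^nB^n}\xi_T=(\id\otimes\mathcal M)(\varrho),$$
where $\mathcal M(\chi)=\tr_{B^n}\Psi_T(\varphi_B^{\otimes n}\otimes\chi)$. This is (\ref{strong}). Taking $\varrho$ to be the product of $\Phi_K$ and a state of $E$ shows that $R$ is sustainable.
\end{IEEEproof}

\subsection{Proof of Corollary \ref{CorDephasing}}

In the remaining proofs we use the frame rotating with $H_0$. This composes the channels in $\cC(t)$ with a known unitary, which changes neither $Q_{\rm ind}$ nor $R_1$.

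\begin{IEEEproof}
A single-site evolution preserves the diagonal of the state. It multiplies the off-diagonal entry by
$$c=e^{-2\int_0^t\gamma_1(s)ds}\,\tr(\chi U_-^\dagger U_+),$$
where $\chi$ is the initial state of $E$ and $U_\pm$ is generated by $\pm\hat\omega(s)/2$. The exponential factor is absent in Case A.

For a unit vector $v$, the vectors $U_+v$ and $U_-v$ each move on the unit sphere at speed at most $\omega/2$. Hence, for $t\le T\le\pi/(2\omega)$,
$$\operatorname{Re}c\ge c_*:=e^{-2\Gamma T}\cos\omega T .$$
This bound passes to $\cC(t)$. With $\varphi=\Phi_2$ we have $f=1-h((1-|c|)/2)$. Theorem \ref{ThmFixed} gives the lower bound on $Q_{\rm det}(T)$.

The equal mixture of the constant fields $\hat\omega=\pm\omega$, at the largest decoherence rate, has $c=c_*$. Its quantum capacity is $1-h((1-c_*)/2)$ \cite{DS}. By Theorem \ref{ThmCapacity} this bounds $Q(T)$ from above. For larger $T$, weaker constant fields give $c=0$. Formula (\ref{Tstar}) follows by solving $Q(T)=R$.
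\end{IEEEproof}

\subsection{Proofs of Corollaries \ref{CorNorm} and \ref{CorAll}}

Let $\mathcal P_p$ be the depolarizing channel with entanglement fidelity $1-p$, where $p\le1-q^{-2}$. Suppose that $\cN$ has entanglement fidelity at least $1-p$. Averaging its unitary conjugates gives $\mathcal P_{p'}$ for some $p'\le p$. Coherent information is convex in the channel, so
\begin{equation}\label{hash}
I_c(I/q,\cN)\ge I_c(I/q,\mathcal P_{p'})\ge\log q-h(p)-p\log(q^2-1).
\end{equation}

\begin{IEEEproof}[Proof of Corollary \ref{CorNorm}]
The joint state vector of a reference, a site and a purified environment moves at speed at most $\epsilon/2$. Every channel in $\cC(t)$ with $t\le T$ thus has entanglement fidelity at least $\cos^2(\epsilon T/2)=1-p$. The lower bound follows from (\ref{hash}) and Theorem \ref{ThmFixed}.

For a nonidentity Weyl operator $U$, consider the coupling $\frac\epsilon2(U\otimes|1\rangle\langle0|+U^\dagger\otimes|0\rangle\langle1|)$, with $E$ starting in $|0\rangle$. It applies $U$ with probability $p$. Averaging over $U$ shows that $\mathcal P_p\in\cC(T)$, so $Q(T)$ is at most the capacity of $\mathcal P_p$.

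Conversely, conjugating each site by an independent private random unitary turns any product of channels from $\cC(T)$ into a product of channels $\mathcal P_{p'}$ with $p'\le p$. By (F1),
$$Q_{\rm ind}(\cC(T))\ge Q_{\rm ind}(\{\mathcal P_{p'}:p'\le p\}).$$
Each $\mathcal P_{p'}$ becomes $\mathcal P_p$ after further depolarization. By data processing, the right side is the capacity of $\mathcal P_p$. Theorem \ref{ThmCapacity} gives the stated equality.

Finally, $\mathcal P_p$ is obtained by processing the output of an erasure channel with erasure probability $p$. For $p\le1/2$ that channel has capacity $(1-2p)\log q=\cos(\epsilon T)\log q$ \cite{BDS}. The lower bound is at least this number minus $h(p)\le1$. For larger $T$, the coupling can be switched off at time $\pi/(2\epsilon)$, so both rates vanish.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{CorAll}]
Let $1-y(t)$ be the entanglement fidelity of a single-site evolution. Since $\|H\|\le(\epsilon+\omega)/2$, the Hamiltonian contributes at most $(\epsilon+\omega)\sqrt{y(1-y)}$ to $\dot y$. The dissipator contributes at most $\Gamma\|\sum_aL_a^\dagger L_a\|=\kappa$. For $\theta>0$ and $t\le T$, it follows that
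$$y(t)\le w(t):=\theta+\kappa T+(\epsilon+\omega)\int_0^t\sqrt{y(s)}\,ds .$$
Then $\dot w\le(\epsilon+\omega)\sqrt w$, so $\sqrt{w(t)}\le\sqrt{\theta+\kappa T}+(\epsilon+\omega)t/2$. Letting $\theta\to0$ gives $y(t)\le p$. This bound passes to $\cC(t)$, and the claim follows from (\ref{hash}) and Theorem \ref{ThmFixed}.
\end{IEEEproof}

\section{CONCLUSIONS}\label{Sec5}

We have studied sampled-data storage in a register whose sites have bounded couplings to one unknown environment, with no direct couplings and with ideal operations at the sampling instants. With private randomness, the optimal asymptotic rate and sampling period are those of independent single-site noise. A fixed public code achieves a single-letter rate, which is optimal for dephasing. In that case, without Markovian decoherence, the single-qubit formula (\ref{Tc}) reappears as the exact optimal period for error correction.

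We have not shown that $Q_{\rm det}(T)=Q(T)$ for every uncertainty class. The fixed code is obtained by an existence argument, and no efficient encoder or recovery is given. These questions, and the extension to noisy operations at the sampling instants, are left for further work.

\end{document}
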